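# Every ordinal notion of independence between events has a finite axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study relations between events that are defined from a single possibility measure by a Boolean combination of comparisons. We prove that every such relation, of any arity, is completely characterized by finitely many universal axioms that mention only the relation and the Boolean operations. The axioms can be computed from the definition. The result holds on every Boolean algebra, with possibility degrees in a totally ordered scale, which can be taken to be [0,1] when the algebra is countable. It extends the completeness theorem of Dubois, Fariñas del Cerro, Herzig and Prade for strong independence, and it does not require the relation to determine the possibility ordering. We also give six explicit axioms for Zadeh's unrelatedness, which those authors conjectured to have no axiomatization of its own. Finally we show that the theorem fails for two measures on a common scale.

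## 0 INTRODUCTION

A notion of independence is usually defined from a measure of uncertainty. An agent, however, may state independence judgements without stating a measure. This raises a question of representation: *which conditions on the judgements alone guarantee that some measure produces exactly these judgements?*

Dubois, Fariñas del Cerro, Herzig and Prade (1994) consider three notions in possibility theory: unrelatedness, strong independence and weak independence. Their main theorem is a completeness theorem for strong independence. Its proof recovers the possibility ordering from the independence relation and then translates the axioms of the ordering. Unrelatedness does not allow this recovery, and they conjecture that it cannot be axiomatized by itself.

Further relations have been axiomatized individually (Fariñas del Cerro and Herzig 1995, Dubois et al. 1997). The closest general method we know is that of Raidl (2021) for defined conditionals. It also relies on translating the underlying notion back into the defined one.

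In this paper we show that no such translation is needed. *Every* relation defined from one possibility measure by a quantifier-free combination of comparisons has a finite, sound and complete set of universal axioms, and an algorithm produces them from the definition. The axioms need not be Horn rules, and the general algorithm gives no useful estimate of their size. For unrelatedness we give a short system directly.

The proof builds on a theorem of Pouzet (1972) about well-quasi-ordered classes of relational structures. That theorem concerns relations between points, whereas independence relates sets of points. Our work consists in passing from points to sets, and in making the argument effective for rankings.

Section 1 gives the definitions and Section 2 treats unrelatedness. Sections 3 and 4 prove the general theorem. Section 5 compares it with earlier results and shows that it does not extend to two measures. Section 6 applies it to plausible reasoning.

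Events A, B, C, … are members of a Boolean algebra $\mathcal B$ of subsets of a nonempty set. We write ∧, ∨, ¬, True and False for the operations and constants of $\mathcal B$.

## 1 POSSIBILITY THEORY AND ORDINAL RELATIONS

### 1.1 Possibility Measures

A *scale* is a totally ordered set with a least element 0 and a greatest element 1 ≠ 0. A *possibility measure* is a map Π from $\mathcal B$ to a scale such that

$$\Pi(\text{False})=0,\qquad \Pi(\text{True})=1,\qquad \Pi(A\vee B)=\max(\Pi(A),\Pi(B)).$$

Every countable scale embeds in [0,1] with its end points preserved. So [0,1] suffices when $\mathcal B$ is finite or countable.

The *size* of a finite algebra is its number of atoms. We identify a finite algebra with $2^X$, where X is its set of atoms, also called *worlds*. Then Π is given by a *distribution* π on X with maximum 1, through $\Pi(A)=\max_{x\in A}\pi(x)$.

We use ordinal conditioning: Π(C|A) is 1 if Π(A∧C) = Π(A), and is Π(A∧C) otherwise. Statements about the necessities N(C) = 1 − Π(¬C) and N(C|A) = 1 − Π(¬C|A) are read as the reversed statements about Π.

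### 1.2 Ordinal Definitions

**(Def ord)** An *ordinal definition* $\varphi(A_1,\dots,A_k)$, with k ≥ 1, is a Boolean combination of statements Π(α) ≤ Π(β) and α = β, where α and β are Boolean terms in $A_1,\dots,A_k$. We write $R_\Pi$, or $R_\pi$, for the set of k-tuples of events that satisfy φ under Π.

The terms False and True give access to the degrees 0 and 1. A comparison between two conditional possibilities, or between two conditional necessities, becomes an ordinal definition after a case distinction. The three notions of Dubois et al. (1994) are ordinal:

- A and C are *related* iff Π(A∧C) ≠ min(Π(A), Π(C)).
- C is *strongly independent* of A iff Π(A∧C) > Π(A∧¬C) ≥ Π(¬A∧¬C).
- C is *weakly independent* of A iff Π(A∧C) > Π(A∧¬C) and Π(C) > Π(¬C).

Definitions that use arithmetic on degrees, such as conditioning by division, are not covered.

### 1.3 Representations

Fix φ, and let $R\subseteq\mathcal B^k$ be an arbitrary relation.

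**(Def rep)** A *representation* of a subalgebra V is a possibility measure Π on V such that $R_\Pi=R\cap V^k$. The relation R is *representable* if $\mathcal B$ has a representation.

The *cells* of a tuple $(A_1,\dots,A_k)$ are the $2^k$ conjunctions obtained by choosing $A_i$ or $\neg A_i$ for each i. Every Boolean term denotes a disjunction of cells, which gives the first of the following facts. The other two are immediate.

**Facts.**

1. Whether a tuple belongs to $R_\Pi$ depends only on which cells are empty, which have possibility 0, and how the possibilities of the cells compare.
2. A representation of V restricts to a representation of each subalgebra of V.
3. Two subalgebras of sizes a and b generate a subalgebra of size at most ab. Adjoining an atom of $\mathcal B$ to a finite subalgebra increases its size by at most 1.

**Proposition 1.1.** If every finite subalgebra has a representation, then R is representable.

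*Proof.* Take a propositional variable "A ≤ B" for each pair of events. For each finite subalgebra V, a propositional formula says that ≤ on V is the ordering induced by some representation of V. Finitely many of these formulas are jointly satisfiable: apply Fact 2 to the finite algebra generated by the subalgebras concerned.

By compactness, one relation ≤ satisfies them all. It is a total preorder with False least, True greatest and False < True, and A∨B is equivalent to the greater of A and B. The quotient map is therefore a possibility measure. It represents R, since each tuple lies in a finite subalgebra. Q.E.D.

## 2 (UN)RELATEDNESS

We begin with the notion of Zadeh (1978) and Nahmias (1978). It does not determine the possibility ordering. On two worlds, the distributions (1, 1) and (1, ½) give the same related pairs, namely the two singletons in either order. Nevertheless it has a short axiomatization.

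Let ≈ be a binary relation on events.

**(Def ◁)** For pairwise disjoint A, B, C, we write A ◁ (B, C) iff A∨B ≈ A∨C.

Every pair (E, F) has the form (A∨B, A∨C), with A = E∧F, B = E∧¬F and C = ¬E∧F. So ◁ is only another notation for ≈. Moreover, ≈ is the relatedness relation of Π iff, for all pairwise disjoint A, B, C,

$$A\lhd(B,C)\quad\text{iff}\quad \Pi(A)<\min(\Pi(B),\Pi(C)).\tag{1}$$

In the following axioms A, B, C, D are pairwise disjoint, and any of them may be False.

(≈1) If A ◁ (B, C) then A ◁ (C, B).

(≈2) Not A ◁ (B, False).

(≈3) If A ◁ (B, C) then not B ◁ (A, C).

(≈4) A ◁ (B, C∨D) iff A ◁ (B, C) or A ◁ (B, D).

(≈5) A∨D ◁ (B, C) iff A ◁ (B, C) and D ◁ (B, C).

(≈6) If A ◁ (B, C) then A ◁ (B, D) or D ◁ (B, C).

**Theorem 1** (soundness and completeness of the axioms for relatedness). A binary relation on $\mathcal B$ is the relatedness relation of a possibility measure iff it satisfies (≈1)–(≈6).

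*Proof.* Soundness is read off (1). For (≈6), distinguish the cases Π(A) < Π(D) and Π(D) ≤ Π(A).

For completeness we may assume $\mathcal B$ finite, by Proposition 1.1. Call *points* the atoms together with False. For distinct points a and b, put a < b iff a ◁ (b, c) for some point c distinct from both.

1. **The relation < is asymmetric.** Suppose a ◁ (b, c) and b ◁ (a, d), with c, d ∉ {a, b}. If c = d, this contradicts (≈3). Otherwise (≈4) gives a ◁ (b, c∨d) and b ◁ (a, c∨d), which again contradicts (≈3).

2. **If a < b and d ∉ {a, b}, then a < d or d < b.** Let c witness a < b. If d = c, then a < d by (≈1). Otherwise (≈6) gives a ◁ (b, d) or d ◁ (b, c). The first yields a < d by (≈1), and the second yields d < b.

3. **For distinct points, a ◁ (b, c) iff a < b and a < c.** From left to right, use (≈1). Conversely, suppose that a < b and a < c, but not a ◁ (b, c). Then a ◁ (b, d) for some d ∉ {a, b, c}. By (≈6) we get c ◁ (b, d), so c < b. Exchanging b and c gives b < c, contrary to step 1.

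By steps 1 and 2, < is the strict part of a total preorder on the points. By (≈1) and (≈2), False lies in its lowest level. If there are at least two levels, give them increasing values π, from 0 for the lowest to 1 for the highest. By step 3, (1) holds for distinct points. If there is only one level, give one atom the value 1 and every other point the value 0. Both sides of (1) are then false for distinct points.

Now let A, B, C be any pairwise disjoint events. If B or C is False, both sides of (1) fail. Otherwise (≈1), (≈4) and (≈5) show that A ◁ (B, C) holds iff there are atoms b of B and c of C such that a ◁ (b, c) for every atom a of A. When A is False, read a = False here. This condition is equivalent to Π(A) < min(Π(B), Π(C)). Q.E.D.

This refutes the conjecture in Section 3 of Dubois et al. (1994). The proof depends on guessing a suitable ordering from the relation. For an arbitrary definition we need a different method.

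## 3 LABELLED RANKINGS

Let Λ be a finite set of labels. A *ranking* is a finite set with a total preorder ≤ and a label in Λ for each element. A *restriction* of a ranking is a subset with the inherited preorder and labels.

Let $\theta(x_1,\dots,x_q)$, with q ≥ 1, be a quantifier-free formula built from =, ≤, the labels, a further binary symbol ≤′ and a unary symbol Z.

**(Def sol)** A *solution* of a ranking consists of a total preorder ≤′ on it and a subset Z such that every q-tuple satisfies θ. A ranking is *solvable* if it has a solution.

Solvability of a given ranking is decidable, and it passes to restrictions.

We describe a ranking by a word over the alphabet $\mathbb N^\Lambda$. The word lists the levels in increasing order, and each letter counts the elements of each label in that level. Every word describes a ranking if zero letters are ignored.

A word $u_1\cdots u_j$ *embeds* in a word w if w has a subsequence $w_{i_1}\cdots w_{i_j}$ with $u_l\le w_{i_l}$ componentwise for every l. When u has no zero letter, this says exactly that the ranking of u is isomorphic to a restriction of the ranking of w.

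For $v\in(\mathbb N\cup\{\omega\})^\Lambda$, let ↓v be the set of letters that are componentwise at most v. A *product* is a concatenation of finitely many sets of words, each of the form

$${\downarrow}v\cup\{\text{empty word}\}\qquad\text{or}\qquad({\downarrow}v_1\cup\dots\cup{\downarrow}v_j)^*.$$

We use three known results.

**(Higman)** Every set of words over $\mathbb N^\Lambda$ has a finite subset F such that each of its words has a member of F embedded in it (Higman 1952).

**(products)** Given a finite set F of words over $\mathbb N^\Lambda$, one can compute finitely many products whose union is the set of words in which no member of F embeds (Goubault-Larrecq et al. 2020, Theorems 4.11 and 4.12 of the arXiv version, applied to $\mathbb N^\Lambda$).

**(Ramsey)** Given h and c, one can compute ρ such that, for every colouring of the h-element subsets of a ρ-element set with c colours, some subset of 2h elements has all its h-element subsets of one colour (Ramsey 1930).

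**Proposition 3.1.** Given Λ, θ and a product P, one can decide whether all words of P describe solvable rankings.

*Proof.* For a finite totally ordered set I, build a ranking W(I) from the factors of P as follows.

- For a factor of the first kind, take the letter v.
- For a factor of the second kind, take one copy of $v_1\cdots v_j$ for each member of I, in the order of I.
- In every letter, realize each entry ω by a set of elements indexed by I.

Each W(I) is described by a word of P, and the ranking of each word of P is isomorphic to a restriction of some W(I). So we must decide whether all the W(I) are solvable.

An element of W(I) is specified by one of finitely many names and at most two indices from I. For J ⊆ I, the elements whose indices lie in J form the restriction W(J). An increasing bijection between index sets induces an isomorphism between the rankings.

Write [j] = {1, …, j}. Put h = 2 max(q, 3). Let c be the number of pairs consisting of a binary relation on W([h]) and a subset of W([h]), and take ρ from (Ramsey). We claim that if W([ρ]) is solvable, then so is every W(I). This gives the decision procedure.

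Fix a solution of W([ρ]). For J ⊆ [ρ], let $S_J$ be its restriction to W(J), transported to W([|J|]). Choose a set H of 2h indices such that $S_J$ is the same for all h-element subsets J of H. Let $H_0$ consist of the first h members of H.

For $J\subseteq H_0$, the solution $S_J$ depends only on j = |J|. Indeed, appending the last h − j members of H makes J the initial segment of an h-element subset of H. Call this solution $S^j$. It follows that, for j ≤ j′ ≤ h, every increasing injection of [j] into [j′] pulls $S^{j'}$ back to $S^j$.

Now let I be arbitrary. Define ≤′ on a pair of elements of W(I), and Z on a single element, by using $S^{|J|}$ on W(J), where J is the set of indices involved. By the preceding paragraph, the result agrees with $S^{|J|}$ on every W(J) with |J| ≤ h. Any max(q, 3) elements lie in such a W(J). Hence ≤′ is a total preorder and every q-tuple satisfies θ. Q.E.D.

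**Proposition 3.2.** From Λ and θ one can compute b ≥ 1 such that every unsolvable ranking has an unsolvable restriction with at most b elements.

*Proof.* We use a search in the manner of Valk and Jantzen (1985). For b = 1, 2, …, let $F_b$ be the finite set of words without zero letters that describe unsolvable rankings with at most b elements. By (products) and Proposition 3.1, we can decide whether every word in which no member of $F_b$ embeds describes a solvable ranking. Stop at the first b for which this holds. That b has the required property. The search stops by (Higman), applied to the union of the $F_b$. Q.E.D.

## 4 ARBITRARY ORDINAL RELATIONS

Fix an ordinal definition φ of arity k, and put

$$M=\{0,1\}^k,\qquad m=2^k,\qquad r=2m-2.$$

On a finite algebra $2^X$, we identify a k-tuple of events with a map f : X → M. Its cells are the fibres of f. We write R(f) for the truth value of "f belongs to R".

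We shall show that representations of small subalgebras guarantee a representation of the whole algebra. The difficulty is that the small representations are not unique and may disagree with one another. We first assume that they agree on one fully possible world, and then show how to find such a world.

### 4.1 When a Fully Possible World Is Given

Let X be finite, let R be any k-ary relation on $2^X$, and let t ∈ X. A *t-representation* of a subalgebra is a representation that gives possibility 1 to the atom containing t. The *support* of f is the set {x : f(x) ≠ f(t)}.

**Proposition 4.1.** Suppose that every subalgebra of size at most 2m has a t-representation. Let π be a distribution on X with π(t) = 1. If R and $R_\pi$ agree on all maps whose support has at most r elements, then $R=R_\pi$.

*Proof.* Otherwise choose f with $R(f)\ne R_\pi(f)$ and with the smallest possible support. This support has at least 2m − 1 elements.

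In each nonempty cell other than that of t, mark a world of greatest π-value. At most m − 1 worlds are marked, so the support contains distinct unmarked worlds $y_1,\dots,y_m$. The cells of f and the singletons $\{y_i\}$ generate a subalgebra V of size at most 2m. Let Π′ be a t-representation of V.

In each nonempty cell other than that of t, select an atom of V of greatest Π′-value. Some $\{y_i\}$ is not selected. Obtain g from f by moving this $y_i$ into the cell of t. The cells of g belong to V.

The cell that loses $y_i$ keeps its marked world and its selected atom. So it stays nonempty and keeps its values under Π and Π′. The cell of t has value 1 under both measures, before and after the move. By Fact 1,

$$R(g)=R_{\Pi'}(g)=R_{\Pi'}(f)=R(f)\ne R_\pi(f)=R_\pi(g).$$

But g has a smaller support than f. Q.E.D.

**Proposition 4.2.** From φ one can compute n with the following property. For all finite X, all R and all t ∈ X, if every subalgebra of size at most n has a t-representation, then $2^X$ has one.

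The device of postponing the first error, in steps 2 and 4 below, is adapted from the proof of Pouzet's theorem (see Fraïssé 2000, Chapter 13).

*Proof.*

**1. Tests.** A *test* is a tuple $\tau=(\gamma;x_1,\dots,x_r)$, with $\gamma=(\gamma_0,\dots,\gamma_r)\in M^{r+1}$ and $x_i\in X$. It determines a map $f_\tau$. If x ≠ t occurs among the $x_i$, then $f_\tau(x)=\gamma_i$ for the least i with $x=x_i$. Otherwise $f_\tau(x)=\gamma_0$. Every map whose support has at most r elements is of this form.

Let t ∈ Y ⊆ X. A test is *in Y* if all its $x_i$ belong to Y. A *candidate on Y* is a distribution σ on Y with σ(t) = 1. Its *answer* to a test τ in Y is $R_\sigma(f_\tau|_Y)$. The cell of t has possibility σ(t), and the other cells are subsets of $\{x_1,\dots,x_r\}$. So Fact 1 gives:

(†) The answer depends only on γ, on the equalities among $t,x_1,\dots,x_r$, on the comparisons among their σ-values, and on which of these values are 0.

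A candidate *passes* τ if its answer is $R(f_\tau)$. Call Y *good* if some candidate on Y passes all tests in Y.

The singletons of Y∖{t} generate a subalgebra of size |Y|, which contains the cells of $f_\tau$ for every test τ in Y. A t-representation of this subalgebra gives a candidate on Y that passes all these tests. So under the hypothesis of the proposition, every Y with |Y| ≤ n is good.

**2. The latest first error.** Suppose that X is not good. Let Y be minimal under inclusion among the sets that contain t and are not good. We shall bound |Y| in terms of φ alone.

Fix once and for all a total order on $M^{r+1}$. Choose any total order ≺ on Y, and order the tests in Y lexicographically. Every candidate on Y fails some test. Choose a candidate σ whose first failed test is as late as possible, and call that test

$$\tau^*=(\delta;u_1,\dots,u_r).$$

Let $\{t,u_1,\dots,u_r\}\subseteq Y'\subseteq Y$. An *improvement on Y′* is a candidate on Y′ that answers as σ does on all tests in Y′ preceding τ\*, and gives the opposite answer on τ\*.

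There is no improvement on Y, because its first failed test would come after τ\*. There is one on every Y′ ≠ Y, because Y′ is good and a candidate that passes all tests in Y′ is an improvement.

**3. Improvements are solutions.** Make Y a ranking by putting x ≤ y iff σ(x) ≤ σ(y). Let the label of x record:

- whether x = t;
- whether σ(x) = 0;
- for each i, which of $x\prec u_i$, $x=u_i$ and $u_i\prec x$ holds.

There are $4\cdot3^r$ possible labels. Whether $(\gamma;x_1,\dots,x_r)$ precedes, equals or follows τ\* is determined by γ, δ and the labels of the $x_i$.

We describe a second candidate by its ordering ≤′ and its set Z of worlds of value 0. Let $\theta_\delta(z,x_1,\dots,x_r)$ say that, if z is labelled as t, then the following hold.

(a) $x_1\le' z$, and not Z(z).

(b) If $Z(x_1)$, then $Z(x_2)$ is equivalent to $x_2\le' x_1$.

(c) For every γ, the two candidates give the same answer to $(\gamma;x_1,\dots,x_r)$ if this test precedes τ\*, and opposite answers if it equals τ\*.

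Imposed on all tuples, (a) and (b) say that t is greatest and outside Z, and that Z is either empty or the lowest level. These are exactly the conditions for (≤′, Z) to come from a candidate. By (†), condition (c) is a quantifier-free formula: the answer of σ is expressed with =, ≤ and the labels, and the other answer with =, ≤′ and Z.

Thus $\theta_\delta$ is computable from φ and δ alone. A set Y′ as in step 2 is solvable for $\theta_\delta$ iff there is an improvement on Y′.

**4. The bound.** Let $b_\delta$ be the number given by Proposition 3.2 for $\theta_\delta$. Since Y is unsolvable, it has an unsolvable restriction with at most $b_\delta$ elements. This restriction stays unsolvable when $t,u_1,\dots,u_r$ are added, and by step 2 it is then the whole of Y. Hence $|Y|\le b_\delta+r+1$.

Define

$$n=r+1+\max_{\delta\in M^{r+1}}b_\delta .$$

Then |Y| ≤ n, so Y is good by step 1, a contradiction. Hence X is good. Since n ≥ 2m, Proposition 4.1 shows that a candidate on X that passes all tests is a t-representation of $2^X$. Q.E.D.

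### 4.2 Finding a Fully Possible World

**(Def excl)** A subalgebra V *excludes* an event A if A ∈ V and no representation of V gives A possibility 1.

With n as in Proposition 4.2, put

$$s=n+1,\qquad d=s^2\,2^{s+3}.$$

**Proposition 4.3.** If a finite subalgebra V has a representation and excludes A, then some subalgebra of V of size at most d excludes A.

*Proof.* Write $V=2^X$, and let Π, with distribution π, be a representation. A *similarity* between two subsets of X is a bijection that preserves, in both directions, the comparisons between π-values and the properties π(x) = 0 and π(x) = 1.

The similarity class of a nonempty set is determined by the sequence of sizes of its levels, and by whether the values 0 and 1 occur. So the nonempty sets with at most s elements fall into at most $4(2^s-1)$ classes.

**1. A small set of worlds.** From each class choose a set whose least π-value is as large as possible, and a set whose greatest π-value is as small as possible. Also choose a world of greatest π-value in each of A and ¬A that is nonempty. Altogether this involves at most $8s(2^s-1)+2\le s2^{s+3}$ worlds.

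For each level of π that these worlds meet, add further worlds of that level until either the whole level or at least s of its worlds have been taken. The resulting set Y has at most d elements. It has the following property.

(‡) If y ∈ Y and y ∈ S ⊆ X with |S| ≤ s, there is a similarity e from S onto a subset of Y with e(y) = y.

To see this, split S into its parts above, at and below the level of y. Send the upper part to the chosen similar set with largest minimum, which still lies above y. Send the lower part to the chosen similar set with smallest maximum, which still lies below y. The level of y has enough worlds in Y to receive the middle part injectively, with y fixed.

**2. A small subalgebra.** Merge the worlds of A∖Y with the chosen world of A, and those of (¬A)∖Y with the chosen world of ¬A. This gives a subalgebra U that contains A. It has one atom $\bar y$ for each y ∈ Y, and $\Pi(\bar y)=\pi(y)$.

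Suppose that U does not exclude A. Then some representation Π′ of U has $\Pi'(\bar y)=1$ for some y ∈ Y ∩ A. We show that every subalgebra T of V of size at most n has a y-representation.

**3. Copying T into U.** Let $B_1,\dots,B_j$ be the atoms of T, with $y\in B_1$. Choose $z_i\in B_i$ of greatest π-value, and choose $i_0$ with $\pi(z_{i_0})=1$. Apply (‡) to $S=\{y,z_1,\dots,z_j\}$.

Distribute the atoms of U among events $B'_1,\dots,B'_j$ as follows. Put $\overline{e(z_i)}$ in $B'_i$ for each i, put $\bar y$ in $B'_1$, and put all remaining atoms in $B'_{i_0}$. These instructions are consistent, because e is injective and fixes y. Since $\pi(y)\le\pi(e(z_1))$ and $\pi(e(z_{i_0}))=1$, we have

$$\Pi(B'_i)=\pi(e(z_i))\quad\text{for all } i.$$

So the map $B_i\mapsto B'_i$ extends to an isomorphism from T onto a subalgebra of U, which preserves the comparisons and the zeros of Π. By Fact 1, a tuple belongs to $R=R_\Pi$ iff its image does. Hence the distribution $B_i\mapsto\Pi'(B'_i)$ is a representation of T. It gives $B_1$ the value 1, so it is a y-representation.

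By Proposition 4.2, V has a y-representation. This gives A possibility 1, contrary to the hypothesis. So U excludes A. Q.E.D.

### 4.3 The Axiomatization

Call a set of k-tuples of subsets of {1, …, j} a *j-table* if it equals $R_\pi$ for some distribution π on {1, …, j}. The j-tables can be listed, since the values 0, 1/j, …, 1 suffice. Consider the axiom:

$(\varphi_j)$ If $E_1,\dots,E_j$ are nonempty, pairwise disjoint events whose disjunction is True, then

$$\Big\{(S_1,\dots,S_k)\ :\ R\Big(\bigvee_{i\in S_1}E_i,\ \dots,\ \bigvee_{i\in S_k}E_i\Big)\Big\}$$

is one of the j-tables.

Written out as a finite disjunction, $(\varphi_j)$ is a universal sentence in R, equality and the Boolean operations. No measure or ordering occurs in it. It holds iff every subalgebra of size j has a representation. This way of turning a bound on substructures into axioms is classical (see Scott and Suppes 1958). The content of the next theorem is that finitely many of the $(\varphi_j)$ imply all the others.

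**Theorem 2** (soundness and completeness for every ordinal definition). From an ordinal definition φ of arity k one can compute an integer ν such that, for every Boolean algebra $\mathcal B$ and every $R\subseteq\mathcal B^k$, the following are equivalent:

1. $R=R_\Pi$ for some possibility measure Π on $\mathcal B$.
2. R satisfies $(\varphi_1),\dots,(\varphi_\nu)$.

If $\mathcal B$ is finite or countable, Π can be taken with values in [0,1].

*Proof.* Take $\nu=d^2$. Soundness is Fact 2. For completeness, Proposition 1.1 lets us assume that $\mathcal B=2^X$ is finite. Call an event *low* if some subalgebra of size at most d excludes it.

The disjunction of two low events is low. Indeed, let V and V′, of size at most d, exclude A and A′. They generate a subalgebra of size at most $d^2$, which has a representation by the axioms. By Fact 2, each of its representations gives both A and A′ possibility less than 1. So it excludes A∨A′, and A∨A′ is low by Proposition 4.3.

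The event True is not low, because every subalgebra of size at most d has a representation. Since True is the disjunction of finitely many singletons, some {t} is not low.

Let V be any subalgebra of size at most n. Adjoining {t} gives a subalgebra of size at most n + 1 ≤ d, which does not exclude {t}. This subalgebra therefore has a t-representation, and so does V. By Proposition 4.2, R is representable. Q.E.D.

**Corollary.** Let $\psi_1,\dots,\psi_p$ and χ be ordinal definitions. One can compute finitely many universal axioms on relations $R_1,\dots,R_p$ that hold iff there is a single possibility measure that satisfies χ on all tuples and induces each $R_i$ through $\psi_i$.

*Proof.* Treat χ as one more definition, whose relation is taken to hold everywhere. It then suffices to deal with a list $\psi_1,\dots,\psi_p$. Give these a common arity by adding unused arguments. Let $\varphi(E_1,\dots,E_p,\bar A)$ say that, for some i, $E_i=\text{True}$ and $\psi_i(\bar A)$. Define R from the $R_i$ in the same way.

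Setting $E_i$ to True and the other $E_l$ to False recovers $R_i$. So a measure represents R iff it induces all the $R_i$. Substitute the definition of R into the axioms of Theorem 2. Q.E.D.

For example, χ may require that only False has possibility 0, or that at most five degrees are used.

## 5 COMPARATIVE DISCUSSION

### 5.1 Earlier Results

The theorem of Dubois et al. (1994) starts from a relation that is already obtained from a numerical set function by the formula for strong independence. It states that five axioms hold iff the dual set function is a necessity measure. Theorem 2 starts from an arbitrary relation and produces the measure.

This is a real difference. As those authors observe, weak independence also satisfies their axioms. Take two worlds with π(a) = 1 and π(b) = ½. Then {a} is weakly independent of {a}, and True is weakly independent of {b}. For strong independence, the first statement would require Π({b}) = 0 and the second Π({b}) > 0. So their axioms have a model that is not the strong independence relation of any measure.

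For strong independence the gap is easy to close. The ordering is definable from the relation, and one can add an axiom saying that the relation is the one induced by this ordering. That remedy is unavailable when the ordering is not definable, as with unrelatedness. Theorem 2 covers both situations.

Pouzet's theorem says that a hereditary class of finite relational structures of finite signature, which remains well-quasi-ordered when points are labelled from any well-quasi-order, has finitely many minimal forbidden substructures (Pouzet 1972; Oudrar and Pouzet 2014, Theorem 5.1). It extends work of Frasnay (1965) on relations defined from a linear order. In our setting, passing to a subalgebra merges worlds instead of deleting them, and a single tuple of events can involve every world. Propositions 4.1 and 4.3 deal with these two differences, and Section 3 supplies the computable bound.

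### 5.2 Two Measures

It is essential that the definitions use one measure. Let $\Pi_1$ and $\Pi_2$ be possibility measures on a common scale, and consider two relations. In each, the condition is required for (i, j) = (1, 2) or for (i, j) = (2, 1).

**(Def link)** Link(A, B) iff $\Pi_i(A)<\Pi_j(A)=\Pi_i(B)<\Pi_j(B)$.

**(Def clash)** Clash(A, B) iff $0=\Pi_i(A)<\Pi_j(A)$ and $\Pi_j(B)<\Pi_i(B)=1$.

**Proposition 5.1.** No finite set of universal axioms characterizes the pairs (Link, Clash) induced by two possibility measures on a common scale, even on finite algebras.

*Proof.* Let X = {0, …, p}, with p ≥ 3. Define two relations, holding only between nonempty events, by

- Link(A, B) iff max B = max A + 1 ≤ p − 1;
- Clash(A, B) iff max A = 0 and max B = p − 1.

No pair of measures induces them. The links between successive singletons force the same measure to be the larger one on {0}, {1}, …, {p − 1}. The clash between {0} and {p − 1} forbids this.

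Now let V be a subalgebra of size at most p − 2. The maxima of its nonempty events take at most p − 2 values, one of which is p. So they omit some g with 1 ≤ g ≤ p − 2. Put

$$(\pi_1(x),\pi_2(x))=\begin{cases}\big((x+1)/p,\ x/p\big)&\text{if } x<g,\\ \big(x/p,\ (x+1)/p\big)&\text{if } g\le x<p,\\ (1,1)&\text{if } x=p.\end{cases}$$

Both distributions are nondecreasing, so a nonempty event has the values of its maximum. Two consecutive integers that occur as maxima in V lie on the same side of g, while 0 and p − 1 lie on opposite sides. Hence these measures induce the given relations on V.

An instance of a universal sentence with l variables lies in a subalgebra of size at most $2^l$. So any finite set of sound universal axioms holds in our structure when p is large enough. Q.E.D.

## 6 APPLICATION TO PLAUSIBLE REASONING

In possibility theory, "if A then normally C" is expressed by Π(A∧C) > Π(A∧¬C). The same inequality expresses that C is accepted after revision by a possible event A. Every connective defined by a Boolean combination of such assertions is therefore ordinal. By Theorem 2, it has a finite complete set of postulates as a relation between events, whether or not the original conditional can be recovered from it. Nested conditionals are outside this statement.

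Dubois et al. (1994) set aside two kinds of relation. The first is independence in a context E, such as

$$N(C|E)>0\quad\text{and}\quad N(C|E\wedge A)>0,$$

which they propose for restoring the inheritance of properties by exceptional subclasses. The second is independence of *ignored* propositions:

$$\Pi(C)=\Pi(\neg C)=\Pi(C|A)=\Pi(\neg C|A)=1 .$$

On a finite algebra the latter relation is empty whenever exactly one world is fully possible, so it can lose almost all information about the ordering. Both definitions are ordinal. By the Corollary they are finitely axiomatizable, separately or together with the three notions of Section 1.2.

For a fixed definition, the theorem also gives a coherence test. Suppose an agent supplies a complete table of judgements on a finite algebra. If no possibility measure produces the table, the fault is already visible on a partition into at most ν events. The test takes time polynomial in the number of events.

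## 7 CONCLUSION

For ordinal relations defined from one possibility measure, finite axiomatizability does not depend on expressive power. Every such relation has a finite complete set of universal axioms, computable from its definition, and unrelatedness needs only six. With two measures on a common scale the statement is false.

Our bound ν comes from an unbounded search and from Ramsey's theorem. We do not know how the best bound grows with the arity, and short systems like that of Section 2 must still be found case by case.
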